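# Pattern formation by intrinsic optimal control: an exact condition on the communication among leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the formation of a sign pattern with free amplitude in a connected undirected network with Laplacian dynamics, where only the leaders are controlled. Li, Li, Liu and Hu solved this problem for controllable and observable networks with a connected leader graph, from a restricted set of initial states. Apart from one degenerate fully actuated case, we give necessary and sufficient conditions for forming the pattern from every initial state by a distributed strategy that leaves formed patterns at rest. The condition on communication is a rank condition on a signed Laplacian, and the least number of links is the nullity of this matrix minus one. For a controllable network that can hold the pattern, the infimal worst-case ratio of distributed to centralized cost is one under the rank condition and infinite otherwise. We assume a known model and exact measurements. The globally convergent and near-optimal strategies also use a common clock on an arbitrarily short initial interval.

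## 1 Introduction

A basic question in formation control is how much information the agents must exchange (cf. Oh et al., 2015). Li et al. (2025) considered a network whose agents interact physically and in which only some leaders receive inputs. The target is a pattern of prescribed signs and free amplitude, encoded in an intrinsic linear quadratic cost. Their Theorem 1 proves that the centralized optimal law forms the pattern, and their Theorem 3 proves the same for an implementation by distributed observers. Both theorems assume controllability and observability and exclude a slab of initial states. The second also needs a connected leader graph, sends a full state estimate over every link, and gives no bound on the cost.

Related questions are well understood when the target is a single equilibrium. Without communication, time-invariant stabilization is governed by the fixed modes of Wang and Davison (1973). Liu et al. (2019) remove these modes by communication, and Zhao et al. (2026) give a recent observer-based design on connected graphs. Controllers can also signal through the plant (Kobayashi et al., 1978). The closest results on performance are those of Lavaei (2012), who approximates generic centralized controllers by decentralized ones, and of Miller and Davison (2011), who approach the centralized quadratic cost on controllable, observable and strongly connected plants.

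These results suggest that the leaders need no links at all. We show that this is false when the amplitude is free. The network may have a wrong equilibrium at which every leader sees a correct pattern, though with different amplitudes at different leaders. A leader that leaves correct patterns alone then never acts and never signals. Such equilibria are described by the kernel of a signed Laplacian. Kernels of signed Laplacians also govern clustering (Zelazo and Bürger, 2014) and affine formations (Lin et al., 2016). There the matrix defines the protocol. Here it is fixed by the network and the pattern, and it constrains nonlinear and time-varying strategies as well.

Our main contribution is to prove that these equilibria are the only obstruction caused by limited communication. We assume a connected network, and exclude only the case where every agent is a leader and the pattern is a Laplacian eigenvector. If the network is stabilizable and can hold the pattern, both of which are necessary, we obtain the following.

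- Among strategies that leave formed patterns at rest, connectivity of the leader graph is replaced by an exact rank condition. The least number of links is determined, and each link carries one scalar signal in each direction.
- Under the rank condition, a time-invariant strategy has the convergence properties of Theorem 3 of Li et al. (2025). With a short synchronized start-up, the pattern is formed from every initial state.
- The best worst-case cost ratio is determined for every communication graph. For a controllable network it is $1$ or $\infty$.

Section 2 states the problem. Sections 3 and 4 treat the centralized and distributed strategies, and Section 5 works out examples.

## 2 Problem formulation

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with Laplacian $L$ and neighbor sets $\mathcal N_i$. The agents $i_1,\dots,i_m$, $m\ge1$, are leaders and the others are followers. Let $A=aI-L$ with $a\in\mathbf R$, and let the $j$th column of $B$ be the $i_j$th unit vector. As in Li et al. (2025), each leader acts through an integrator:
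$$\dot x=Ax+Bz,\qquad \dot z=v. \tag{1}$$

**Definition 1** (Li et al., 2025). For $\alpha\in\{\pm1\}^n$ and $p_0>0$, the pattern is the set $\mathcal{SP}(\alpha)=\{p\alpha: |p|\ge p_0\}$.

We say that the pattern is *formed* if $x(t)$ converges to a point of $\mathcal{SP}(\alpha)$. With $S=\operatorname{diag}(\alpha)$ and $Q=SLS$, the intrinsic cost of Li et al. (2025) is
$$J=\frac12\int_0^\infty\big(|v|^2+x^TQx\big)\,dt. \tag{2}$$
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the $L^2$ norm in time. We write $\dot{\bar x}=\bar A\bar x+\bar Bv$ and $\bar x(0)=\bar x_0$, where
$$\bar x=\begin{bmatrix}x\\z\end{bmatrix},\quad \bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}0\\I_m\end{bmatrix},\quad \bar Q=\begin{bmatrix}Q&0\\0&0\end{bmatrix}. \tag{3}$$

The leaders communicate over an undirected graph $\mathcal H$ on $\{i_1,\dots,i_m\}$, whose edges are called *links*. It may be the subgraph of $\mathcal G$ induced by the leaders, as in Li et al. (2025), or any other graph. Let $L_{\mathcal H}$ be its Laplacian, padded with zeros to size $n\times n$.

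**Definition 2.** A *strategy on $\mathcal H$* assigns to each connected component of $\mathcal H$ a causal map from the signals $(x_{i_j},z_j)$ of its leaders to their inputs $v_j\in L^2_{\rm loc}$. The closed loop must have a unique solution on $[0,\infty)$ for every $\bar x_0$. The strategy is *pattern-preserving* if $v\equiv0$ whenever $x(0)\in\mathcal{SP}(\alpha)$ and $Ax(0)+Bz(0)=0$.

The maps may be nonlinear and time-varying, and may depend on all model data. Pattern preservation expresses that the amplitude is free. Our impossibility results hold for this whole class. In our constructions, leader $i_j$ uses only
$$o_j=C_j\bar x=\big[x_{i_j},\ z_j,\ (L_{\mathcal H}Sx)_{i_j}\big]^T, \tag{4}$$
so it sends just the scalar $\alpha_{i_j}x_{i_j}$ over its links.

We proceed in two steps.

**Step 1.** Determine when the pattern can be formed with full information, and solve the optimal control problem in that case.

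**Step 2.** Determine the graphs $\mathcal H$ on which the pattern can be formed, and the cost achievable on each.

## 3 The optimal control strategy

We begin with a standing assumption.

**Assumption 1.** The graph $\mathcal G$ is connected. Moreover, $m<n$ or $\alpha$ is not an eigenvector of $L$.

Connectivity gives $\ker Q=\operatorname{span}\{\alpha\}$. Thus the observability of $(L,Q)$ assumed by Li et al. (2025) means that $\alpha$ is not an eigenvector of $L$. We need this only when there are no followers.

**Assumption 2.** $(A\alpha)_i=0$ for every follower $i$. Equivalently, every follower has exactly $a/2$ neighbors of the opposite sign.

**Assumption 3.** No eigenvector of $L$ with eigenvalue at most $a$ vanishes at all leaders. Equivalently, $(A,B)$ is stabilizable.

Assumption 2 is the equilibrium condition of Li et al. (2025), and Assumption 3 weakens their controllability condition. Neither can be relaxed.

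**Lemma 1.** *If from every $\bar x_0$ some input forms the pattern, then Assumptions 2 and 3 hold.*

**Proof.** Let $x(t)\to p\alpha$ with $p\ne0$. For a follower $i$ we have $\dot x_i\to p(A\alpha)_i$, and this limit is zero because $x_i$ converges.

Next suppose that $Ay=\lambda y$ and $B^Ty=0$, with $y\neq0$ and $\lambda\ge0$. Then $y^Tx(t)=e^{\lambda t}y^Tx(0)$ for every input. If $\lambda>0$, this diverges whenever $y^Tx(0)\ne0$. If $\lambda=0$, formation requires $y^Tx(0)=p\,y^T\alpha$ with $|p|\ge p_0$, which fails for small nonzero $y^Tx(0)$. ∎

Under Assumption 2, put
$$u^*=-B^TA\alpha,\qquad \psi=\begin{bmatrix}\alpha\\u^*\end{bmatrix}. \tag{5}$$
Then $\bar A\psi=0$ and $\bar Q\psi=0$. We remove this direction and apply a standard result.

**Lemma 2** (Trentelman et al., 2001, Ch. 10). *Let $(A_r,B_r)$ be stabilizable, $Q_r\succeq0$, and $(A_r,Q_r)$ observable. Then $A_r^TP_r+P_rA_r-P_rB_rB_r^TP_r+Q_r=0$ has a unique solution $P_r\succeq0$. It is positive definite, and $A_r-B_rB_r^TP_r$ is Hurwitz. For $\dot\zeta=A_r\zeta+B_rv$, the law $v=-B_r^TP_r\zeta$ minimizes $\int_0^\infty(|v|^2+\zeta^TQ_r\zeta)dt$, with value $\zeta(0)^TP_r\zeta(0)$.*

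**Theorem 1.** *Under Assumptions 1–3, the equation*
$$\bar A^TP+P\bar A-P\bar B\bar B^TP+\bar Q=0 \tag{6}$$
*has a unique solution $P\succeq0$, and $\ker P=\operatorname{span}\{\psi\}$. Put $K=\bar B^TP$ and $\widetilde A=\bar A-\bar BK$. The law $v=-K\bar x$ minimizes $J$, with value $J^*(\bar x_0)=\frac12\bar x_0^TP\bar x_0$.*

*Zero is a simple eigenvalue of $\widetilde A$, and the other eigenvalues have negative real parts. If $\ell^T\widetilde A=0$ and $\ell^T\psi=1$, then $\bar B^T\ell\ne0$ and the optimal trajectory converges to $(\ell^T\bar x_0)\psi$.*

**Proof.** A left eigenvector of $\bar A$ that annihilates $\bar B$ has the form $[y^T,0]$, where $y$ is an eigenvector of $A$ and $B^Ty=0$. By Assumption 3, $(\bar A,\bar B)$ is stabilizable.

Consider a motion with $v=0$ and $Qx\equiv0$. Then $x=p(t)\alpha$ and $\dot p\,\alpha=pA\alpha+Bz$ with $z$ constant. If there is a follower, its row gives $\dot p=0$. Otherwise we differentiate to get $\ddot p\,\alpha=\dot pA\alpha$, and Assumption 1 again gives $\dot p=0$. In both cases $z=pu^*$. Hence the unobservable subspace of $(\bar A,\bar Q)$ is $\operatorname{span}\{\psi\}$.

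Let the columns of $T$ be an orthonormal basis of $\psi^\perp$, and set $A_r=T^T\bar AT$, $B_r=T^T\bar B$, $Q_r=T^T\bar QT$. Then $T^T\bar A=A_rT^T$ and $\bar Q=TQ_rT^T$, so Lemma 2 applies to $\zeta=T^T\bar x$. The matrix $P=TP_rT^T$ solves (6), has the stated kernel and gives the optimal law. The claims on the spectrum and the limit follow from $\widetilde A\psi=0$ and $T^T\widetilde A=(A_r-B_rB_r^TP_r)T^T$. If $\bar B^T\ell=0$, then $\ell^T\bar A=0$, contradicting stabilizability.

Finally, let $P'\succeq0$ solve (6). Multiplying by $\psi^T$ and $\psi$ gives $\bar B^TP'\psi=0$. Multiplying by $\psi$ alone then gives $\bar A^TP'\psi=0$. Stabilizability forces $P'\psi=0$. Thus $T^TP'T$ solves the reduced equation, and $P'=P$. ∎

The optimal law therefore forms the pattern exactly when $|\ell^T\bar x_0|\ge p_0$. With strict inequality, this is the set $U_1$ of Li et al. (2025). Integrating $\frac{d}{dt}\bar x^TP\bar x$ and using (6), we also obtain
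$$J=J^*(\bar x_0)+\tfrac12\|v+K\bar x\|^2 \tag{7}$$
for every trajectory that converges to a multiple of $\psi$.

## 4 Distributed control strategy

Define the signed Laplacian $L_\alpha$ and its nullity $\kappa$ by
$$(L_\alpha\xi)_i=\sum_{k\in\mathcal N_i}\alpha_i\alpha_k(\xi_i-\xi_k),\qquad \kappa=\dim\ker L_\alpha . \tag{8}$$
Unlike $Q$, this symmetric matrix is in general indefinite. It depends on neither $a$ nor the leaders.

Under Assumption 2, let $Z=\operatorname{diag}(\alpha_{i_j}u_j^*)$, so that $ZB^T\alpha=u^*$. Then
$$A_0:=A+BZB^T=-SL_\alpha S. \tag{9}$$
Indeed, the two matrices have the same off-diagonal entries, and both annihilate $\alpha$, which has no zero entry.

Our condition on communication is the following.

**Assumption 4.** $\ker L_\alpha\cap\ker L_{\mathcal H}=\operatorname{span}\{\mathbf 1\}$, that is, $\operatorname{rank}[L_\alpha,\ L_{\mathcal H}]=n-1$.

**Lemma 3.** *(i) If $\mathcal H$ satisfies Assumption 4, then it has at least $\kappa-1$ links, and some $\kappa-1$ of them already satisfy it. (ii) Under Assumptions 2 and 3, every connected $\mathcal H$ satisfies Assumption 4.*

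**Proof.** (i) A link $\{i,k\}$ defines the functional $\xi\mapsto\xi_i-\xi_k$ on the $(\kappa-1)$-dimensional space $\ker L_\alpha/\operatorname{span}\{\mathbf 1\}$. Assumption 4 says that these functionals span the dual space. Choose a basis among them.

(ii) Let $\xi\in\ker L_\alpha$ be constant on the leaders. After subtracting a multiple of $\mathbf 1$, we have $B^TS\xi=0$. By (9), $AS\xi=A_0S\xi=0$, so $\xi=0$ by Assumption 3. ∎

The hypotheses of Theorem 3 of Li et al. (2025) thus imply Assumptions 1–4. We next show that Assumption 4 is needed even for local convergence.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and Assumption 4 fails. Take any pattern-preserving strategy on $\mathcal H$ and any $p$ with $|p|\ge p_0$. Every neighborhood of $p\psi$ contains an initial state from which $\bar x(t)$ is constant, $x$ is not a multiple of $\alpha$, and $J=\infty$.*

**Proof.** Choose a nonconstant $\zeta\in\ker L_\alpha\cap\ker L_{\mathcal H}$. By adding a multiple of $\mathbf 1$, we may assume that all its entries have the sign of $p$. For $\epsilon>0$, let
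$$\xi=p\mathbf 1+\epsilon\zeta,\qquad x(0)=S\xi,\qquad z(0)=ZB^TS\xi .$$
Then $\bar A\bar x_0=0$ by (9), and $\bar x_0\to p\psi$ as $\epsilon\to0$.

Fix a component of $\mathcal H$. On it, $\xi$ has a constant value $q$ with $|q|\ge p_0$. Its leaders have the data $(x_{i_j},z_j)=q(\alpha_{i_j},u_j^*)$, exactly as at the state $q\psi$. Since the strategy is pattern-preserving, the map of this component sends these constant signals to zero.

This holds for every component. Hence $\bar x\equiv\bar x_0$, $v\equiv0$ solves the closed loop and is its unique solution. As $\xi$ is not constant, $x^TQx=\xi^TL\xi>0$. ∎

For sufficiency, we first construct a time-invariant strategy. We use the following classical theorem.

**Lemma 4** (Wang and Davison, 1973). *Consider the real system $\dot\zeta=\mathsf A\zeta+\sum_j\mathsf B_jv_j$, $y_j=\mathsf C_j\zeta$. Suppose that for each $\lambda$ with $\operatorname{Re}\lambda\ge0$ there are real matrices $\mathsf K_j$ such that $\lambda$ is not an eigenvalue of $\mathsf A+\sum_j\mathsf B_j\mathsf K_j\mathsf C_j$. Then there are finite-dimensional linear time-invariant controllers from $y_j$ to $v_j$ for which the closed-loop matrix is Hurwitz.*

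Our controllers must retain the equilibrium $\psi$. For this purpose we use washout filters, a standard device for preserving equilibria (cf. Hassouneh et al., 2004).

**Lemma 5.** *Under Assumptions 1–4, there are controllers*
$$\dot w_j=E_jw_j+F_jo_j,\qquad v_j=G_jw_j+D_jo_j \tag{10}$$
*and vectors $w_j^0$ with*
$$E_jw_j^0+F_jC_j\psi=0,\qquad G_jw_j^0+D_jC_j\psi=0, \tag{11}$$
*such that the closed-loop matrix has a simple zero eigenvalue and all its other eigenvalues have negative real parts.*

**Proof.** Let $\mathrm i=\sqrt{-1}$ and suppose that $(L_\alpha+\mathrm iL_{\mathcal H})\xi=0$. Multiplying by the conjugate transpose of $\xi$ and taking imaginary parts gives $L_{\mathcal H}\xi=0$, since $L_{\mathcal H}\succeq0$. Then $L_\alpha\xi=0$, so $\xi$ is constant. The determinant of $L_\alpha+gL_{\mathcal H}$ restricted to $\mathbf 1^\perp$ is therefore a nonzero polynomial in $g$. Fix a real $g$ that is not a root, and put
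$$\Gamma=Z-gB^TSL_{\mathcal H}SB,\qquad A_1=A+B\Gamma B^T=-S(L_\alpha+gL_{\mathcal H})S.$$
Then $A_1$ is symmetric with kernel $\operatorname{span}\{\alpha\}$, and $\Gamma B^T\alpha=u^*$.

Add the filters $\dot f_j=x_{i_j}-f_j$, and define the outputs
$$e_j=z_j-(\Gamma B^Tx)_j,\qquad r_j=x_{i_j}-f_j .$$
Both are linear functions of $o_j$ and $f_j$. The vector $\Psi=(\alpha,u^*,B^T\alpha)$ is an equilibrium of the system with state $(x,z,f)$, and all outputs vanish there. Hence the system induces an $m$-channel system on the quotient by $\operatorname{span}\{\Psi\}$. We verify the hypothesis of Lemma 4 for this quotient.

Apply $v_j=-\theta(e_j+\gamma r_j)$, and let $\chi(s;\theta,\gamma)$ be the characteristic polynomial on the quotient. It is a real polynomial in all three variables. Eliminating $f$ and $z$ by Schur complements gives
$$s\chi=(s+1)^m(s+\theta)^m\det\Big(sI-A-\frac{\theta}{s+\theta}B\Big(\Gamma-\frac{\gamma s}{s+1}I\Big)B^T\Big). \tag{12}$$
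For fixed $\gamma\in\mathbf C$ and $\theta\to+\infty$, it follows that
$$\theta^{-m}s\chi\ \longrightarrow\ (s+1)^m\det\Big(sI-A_1+\frac{\gamma s}{s+1}BB^T\Big).$$
The convergence is pointwise for $s\ne-1$. Since the degrees are bounded, it also holds coefficientwise.

For $\lambda=0$, take $\gamma=0$. The limit has a simple root at zero, so $\chi(0;\theta,0)\ne0$ for large $\theta$.

For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, choose $\gamma$ so that $\gamma\lambda/(\lambda+1)=\pm\mathrm i$, with the plus sign exactly when $\operatorname{Im}\lambda\ge0$. If $(\lambda I-A_1\pm\mathrm iBB^T)y=0$, then
$$\operatorname{Im}\lambda\,|y|^2\pm|B^Ty|^2=0 .$$
The two terms cannot have opposite signs, so $B^Ty=0$. Then $Ay=A_1y=\lambda y$, and $y=0$ by Assumption 3. Thus $\chi(\lambda;\theta,\gamma)\ne0$ for large $\theta$.

In both cases $\chi(\lambda;\cdot,\cdot)$ is a nonzero polynomial, so it is nonzero at some real point. Lemma 4 yields controllers driven by $(e_j,r_j)$ that stabilize the quotient. Let $w_j$ consist of $f_j$ and the state of the $j$th controller, and let $w_j^0=(\alpha_{i_j},0)$. Then (11) holds. The closed-loop matrix annihilates $(\psi,w_1^0,\dots,w_m^0)$ and is Hurwitz modulo this vector. ∎

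We now add a local model of the optimal motion, a two-level structure also used by Lavaei (2012). Let $b=\bar B^T\ell/|\bar B^T\ell|^2$. For $\sigma>0$, put
$$K_\sigma=K+\sigma b\ell^T,\qquad \widetilde A_\sigma=\bar A-\bar BK_\sigma .$$
We have $\ell^T\widetilde A_\sigma=-\sigma\ell^T$. Moreover, $\widetilde A_\sigma=\widetilde A$ on $\ker\ell^T$, the stable subspace of $\widetilde A$. Hence $\widetilde A_\sigma$ is Hurwitz.

Define $\pi_j$ by $\pi_j^T\bar x=\alpha_{i_j}x_{i_j}$, so that $\pi_j^T\psi=1$. Leader $i_j$ runs
$$\begin{aligned}
\dot\omega_j&=\widetilde A_\sigma\omega_j,\\
\dot w_j&=E_jw_j+F_j(o_j-C_j\omega_j),\\
v_j&=-(K_\sigma\omega_j)_j+G_jw_j+D_j(o_j-C_j\omega_j),
\end{aligned} \tag{13}$$
and estimates the full state by $\hat x_j=\omega_j+\big(\pi_j^T(\bar x-\omega_j)\big)\psi$.

Without controllability, part of the state is hidden from all leaders. Let
$$\mathcal U=\{y: B^TA^ky=0\text{ for all }k\ge0\},\qquad \bar{\mathcal U}=\mathcal U\times\{0\}.$$
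The space $\mathcal U$ is $A$-invariant, and Assumption 3 makes $A$ negative definite on it. It is zero exactly when $(L,B)$ is controllable. For $h\in\bar{\mathcal U}$, we have $C_je^{\bar At}h\equiv0$ and $e^{\bar At}h\to0$.

**Theorem 3.** *Under Assumptions 1–4, the closed loop (1), (13) has the following properties.*

*(i) For all initial values of the network and the controllers, $\bar x$ and every $\hat x_j$ converge exponentially to a common limit $p\psi$. Here $p$ is a nonzero linear functional of the initial values. The pattern is formed whenever $|p|\ge p_0$.*

*(ii) Suppose that $\bar x(t_0)=p\psi+\omega_0+h$ with $h\in\bar{\mathcal U}$, and that $\omega_j(t_0)=\omega_0$ and $w_j(t_0)=pw_j^0$ for all $j$. Put $\omega(t)=e^{\widetilde A_\sigma(t-t_0)}\omega_0$. Then, for $t\ge t_0$,*
$$\bar x(t)=p\psi+\omega(t)+e^{\bar A(t-t_0)}h,\qquad v=-K_\sigma\omega . \tag{14}$$

**Proof.** (i) The closed loop is that of Lemma 5 driven by the Hurwitz systems for the $\omega_j$. It therefore has a simple zero eigenvalue, and the others have negative real parts. The null vector has components $\bar x=\psi$, $w_j=w_j^0$ and $\omega_j=0$. Hence $\bar x\to p\psi$ and $\omega_j\to0$, with $p$ given by the normalized left null vector. It follows that $\hat x_j\to p\psi$.

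(ii) Along (14) we have $o_j-C_j\omega=pC_j\psi$. By (11), the functions (14), with $\omega_j=\omega$ and $w_j\equiv pw_j^0$, solve the closed-loop equations. ∎

Part (i) gives the conclusions of Theorem 3 of Li et al. (2025) under the weaker Assumptions 1–4. Taking $h=0$ and $p=\ell^T\bar x(t_0)$ in part (ii) shows that every optimal trajectory is a closed-loop trajectory. It remains to let the leaders find the right controller states at small cost.

Since $\psi\notin\bar{\mathcal U}$, the matrix $P$ is positive definite on $\bar{\mathcal U}$. Let $\Pi$ be the projection along $\bar{\mathcal U}$ onto $\{\bar x: h^TP\bar x=0\text{ for all }h\in\bar{\mathcal U}\}$. Then $\Pi\psi=\psi$. Let $J^0(h)$ be the cost of $v\equiv0$ from $h$, and set
$$\rho_0=\max_{0\ne h\in\bar{\mathcal U}}\frac{J^0(h)}{J^*(h)}\ \ge 1 .$$
If $(L,B)$ is controllable, then $\Pi=I$ and we set $\rho_0=1$. For $h=(I-\Pi)\bar x_0$, orthogonality gives $J^*(\bar x_0)=J^*(\Pi\bar x_0)+J^*(h)$. Together with (7), this yields
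$$J^*(\bar x_0)+\tfrac12\|Ke^{\bar At}h\|^2=J^*(\Pi\bar x_0)+J^0(h)\le\rho_0J^*(\bar x_0). \tag{15}$$

The leaders will signal through the plant, an idea that goes back at least to Kobayashi et al. (1978). Here $J^*(\psi)=0$, so every message must vanish when $\bar x_0=\psi$. Fix $\delta>0$ and put
$$M_j(t)=C_je^{\bar At}-C_j\psi\pi_j^T,\qquad W_j=\int_0^\delta M_j^TM_j\,dt,\qquad W=\sum_{j=1}^mW_j .$$
If $v=0$ on $[0,\delta)$, leader $i_j$ can compute the message
$$\mu_j=W_j\bar x_0=\int_0^\delta M_j(t)^T\big(o_j(t)-\alpha_{i_j}x_{i_j}(0)C_j\psi\big)\,dt. \tag{16}$$
Assumption 4 ensures that these messages contain enough information.

**Lemma 6.** *Under Assumptions 1–4, $\ker W=\operatorname{span}\{\psi\}\oplus\bar{\mathcal U}$.*

**Proof.** Every $M_j(t)$ annihilates $\psi$ and $\bar{\mathcal U}$. Conversely, let $W\bar x_0=0$. The free motion from $\bar x_0$ then satisfies $o_j(t)=(\pi_j^T\bar x_0)C_j\psi$ on $[0,\delta]$ for all $j$. The three rows of this identity give
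$$B^T\dot x\equiv0,\qquad z=ZB^Tx(0),\qquad L_{\mathcal H}Sx(0)=0 .$$
Since $\dot x(t)=e^{At}\dot x(0)$, the first relation gives $\dot x(0)\in\mathcal U$. The second gives $\dot x(0)=A_0x(0)$.

As $A$ is invertible on $\mathcal U$, there is $y\in\mathcal U$ with $Ay=A_0x(0)$. Because $B^Ty=0$, we have $A_0y=Ay$ and $L_{\mathcal H}Sy=0$. By (9), $S(x(0)-y)$ lies in $\ker L_\alpha\cap\ker L_{\mathcal H}$. Hence $x(0)=p\alpha+y$ for some $p$, and $z=pu^*$. ∎

**Lemma 7.** *Let Assumptions 1–4 hold, let $\eta>0$, and put $\phi(t)=[1,t,\dots,t^{n+m-1}]^T$. Let $v=0$ on $[0,\delta)$. On $[j\delta,(j+1)\delta)$, $1\le j\le m$, apply*
$$v_j(t)=\eta\,\phi(t-j\delta)^T\mu_j,\qquad v_k(t)=0\quad(k\ne j). \tag{17}$$
*At time $t_1=(m+1)\delta$, every leader can compute $\mu_1,\dots,\mu_m$ and $\Pi\bar x_0$ linearly from its own record of (4).*

**Proof.** Fix a leader $i_k$. The free responses of $x_{i_k}$ form a finite-dimensional space of analytic functions. Its record on $[0,\delta]$ therefore determines its free response at all times.

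Suppose inductively that this leader knows $\mu_1,\dots,\mu_{j-1}$. If $j=k$, it knows $\mu_j$ by (16). Otherwise it subtracts from $x_{i_k}$ the free response and the responses to the earlier messages. On the $j$th interval, with time measured from $j\delta$, the remainder is
$$\eta\int_0^tg_{kj}(t-s)\,\phi(s)^T\mu_j\,ds,\qquad g_{kj}(t)=\int_0^t(e^{As})_{i_ki_j}\,ds .$$
If $\nu$ is the distance from $i_k$ to $i_j$ in $\mathcal G$, then $(A^\nu)_{i_ki_j}$ is the number of shortest paths between them. Thus $g_{kj}\not\equiv0$.

The convolution of analytic functions with leading terms $ct^r$ and $c't^q$ has leading term $cc'\,r!\,q!\,t^{r+q+1}/(r+q+1)!$. The remainder is therefore an injective linear function of $\mu_j$, which completes the induction. We extend all these decoding maps to arbitrary continuous records by least squares.

Each leader now knows $\mu=\sum_j\mu_j=W\bar x_0$. Let $W^+$ be the pseudoinverse of $W$. By Lemma 6, $\bar x_0-W^+\mu=p\psi+h$ for some $p$ and some $h\in\bar{\mathcal U}$. Since $\pi_k^Th=0$, we obtain
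$$p=\alpha_{i_k}x_{i_k}(0)-\pi_k^TW^+\mu,\qquad \Pi\bar x_0=\Pi W^+\mu+p\psi .$$
Leader $i_k$ can evaluate both expressions. ∎

Put $p^*=\ell^T\Pi\bar x_0$. Let $\hat p$ be the point of $\{p:|p|\ge p_0\}$ nearest to $p^*$, with $\hat p=p_0$ if $p^*=0$.

**Theorem 4.** *Under Assumptions 1–4, for any $\varepsilon,\tau>0$ there is a pattern-preserving strategy on $\mathcal H$ that uses only (4), has the form (13) for $t\ge\tau$, and has the following properties. For every $\bar x_0$, the state $x(t)$ converges exponentially to $\hat p\alpha\in\mathcal{SP}(\alpha)$, and*
$$J\le(\rho_0+\varepsilon)J^*(\bar x_0)+\varepsilon(\hat p-p^*)^2 . \tag{18}$$
*If $|p^*|\ge p_0$, then*
$$\bar x(t)=e^{\widetilde At}\Pi\bar x_0+e^{\bar At}(I-\Pi)\bar x_0\qquad\text{for all }t\ge\tau. \tag{19}$$

**Proof.** Take $\delta$ so small that $t_1\le\tau/2$, and use the inputs of Lemma 7 on $[0,t_1)$. Put
$$h=(I-\Pi)\bar x_0,\qquad v^*(t)=-Ke^{\widetilde At}\Pi\bar x_0,\qquad \Delta=v-v^*,$$
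and let $\dot d=\bar Ad+\bar B\Delta$ with $d(0)=0$. Then
$$\bar x(t)=e^{\widetilde At}\Pi\bar x_0+e^{\bar At}h+d(t). \tag{20}$$
At time $t_1$, every leader knows $v^*$ and the past of $\Delta$, and hence knows $d(t_1)$.

On $[t_1,\tau/2)$ the leaders take $\Delta=0$. The vector $d(\tau/2)$ lies in the reachable subspace of $(\bar A,\bar B)$. On $[\tau/2,\tau]$ they take the minimum-energy $\Delta$ that gives $d(\tau)=0$. At time $\tau$ they start (13) with
$$\omega_j(\tau)=e^{\widetilde A\tau}\Pi\bar x_0-\hat p\psi,\qquad w_j(\tau)=\hat p\,w_j^0 .$$
Before $\tau$, the input on each stage depends only on records from earlier stages. After $\tau$, the closed loop is a linear differential equation. Its solution therefore exists and is unique.

By (20), Theorem 3(ii) applies at $t_0=\tau$, so $\bar x\to\hat p\psi$ exponentially. Moreover,
$$\ell^T\omega(t)=(p^*-\hat p)e^{-\sigma(t-\tau)}.$$
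If $\hat p=p^*$, then $\omega$ stays in $\ker\ell^T$, where $\widetilde A_\sigma=\widetilde A$. This proves (19).

We turn to the cost. By (14) and (20), $v+K\bar x=Ke^{\bar At}h+R(t)$, where
$$R(t)=\begin{cases}\Delta(t)+Kd(t),&t<\tau,\\ \sigma(\hat p-p^*)e^{-\sigma(t-\tau)}b,&t\ge\tau.\end{cases}$$
Since $\ker P=\operatorname{span}\{\psi\}$, any linear function of $\bar x_0$ that vanishes at $\psi$ is bounded by a constant times $\sqrt{J^*(\bar x_0)}$. This applies to each $\mu_j$, and to $v^*$ in the supremum norm on $[0,\tau]$. Hence
$$\|\Delta\|_{L^2(0,t_1)}\le\big(c_1\sqrt{t_1}+c_\delta\eta\big)\sqrt{J^*(\bar x_0)},$$
where $c_1$ is independent of $\delta$ and $\eta$, and $c_\delta$ is independent of $\eta$.

The restriction of $R$ to $[0,\tau]$ is obtained from the restriction of $\Delta$ to $[0,\tau/2]$ by a bounded linear operator. Its norm $c_2$ depends only on $\tau$ and the model. Thus
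$$\|R\|^2\le c_2^2\big(c_1\sqrt{t_1}+c_\delta\eta\big)^2J^*(\bar x_0)+\tfrac12\sigma|b|^2(\hat p-p^*)^2 .$$
For any $\beta>0$, Young's inequality with (7) and (15) gives
$$J\le(1+\beta)\rho_0J^*(\bar x_0)+\tfrac12(1+\beta^{-1})\|R\|^2 .$$
Take $\beta=\varepsilon/(2\rho_0)$. Then choose $\delta$, next $\eta$, and finally $\sigma$ small enough to obtain (18). None of these choices depends on $\bar x_0$.

For $\bar x_0=p\psi$ with $|p|\ge p_0$, (18) gives $J=0$. The strategy is therefore pattern-preserving. ∎

For a controllable network and $\bar x_0\in U_1$, the distributed trajectory thus coincides with the centralized optimal one from time $\tau$ on, and its cost is at most $(1+\varepsilon)J^*$. Outside $U_1$ the pattern is still formed. An additive term in (18) is unavoidable there, since $J^*(0)=0$.

We can now state the main result. Let $\rho(\mathcal H)$ be the infimum of all $\rho$ for which some strategy on $\mathcal H$ satisfies $J\le\rho J^*(\bar x_0)$ for every $\bar x_0$. If there is no such $\rho$, set $\rho(\mathcal H)=\infty$. Ratios of this kind were used by Langbort and Delvenne (2010) for designs with limited model information.

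**Theorem 5.** *Let Assumption 1 hold.*

*(i) A pattern-preserving strategy on $\mathcal H$ that forms the pattern from every initial state exists if and only if Assumptions 2–4 hold.*

*(ii) Under Assumptions 2 and 3, the least number of links of a graph $\mathcal H$ admitting such a strategy is $\kappa-1$.*

*(iii) Under Assumptions 2 and 3, $\rho(\mathcal H)=\rho_0$ if Assumption 4 holds, and $\rho(\mathcal H)=\infty$ otherwise. If $(L,B)$ is controllable, then $\rho_0=1$.*

**Proof.** Part (i) follows from Lemma 1 and Theorems 2 and 4. Part (ii) then follows from Lemma 3.

For (iii), a strategy with a finite ratio applies $v\equiv0$ from every multiple of $\psi$, because $J^*$ vanishes there. It is thus pattern-preserving, and Theorem 2 shows that Assumption 4 holds.

Such a strategy applies $v\equiv0$ from the origin, so it maps zero signals to zero inputs. The free motion from $h\in\bar{\mathcal U}$ produces zero signals at all leaders and is therefore the closed-loop solution. Its cost is $J^0(h)$. Together with $J\ge J^*$, this gives $\rho(\mathcal H)\ge\rho_0$.

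Conversely, let Assumption 4 hold. The construction and cost estimate in Theorem 4 remain valid with $\hat p$ replaced by $p^*$. They then give $J\le(\rho_0+\varepsilon)J^*(\bar x_0)$ for every $\bar x_0$. ∎

Since $\rho_0$ does not depend on $\mathcal H$, a suitable set of $\kappa-1$ links gives the same infimal ratio as complete communication. Any smaller set gives an infinite ratio.

**Remark 1.** The start-up in Theorem 4 needs exact measurements and a common clock on $[0,\tau]$, and its decoding gains are not bounded as $\varepsilon\to0$. The controller (13) needs no clock. By Theorem 3(i), errors made during the start-up affect the cost and the final amplitude, but the limit remains a multiple of $\alpha$.

## 5 Numerical examples

The quantities below are computed exactly.

**Example 1 (stripes).** Let $\mathcal G$ be the $r\times s$ grid with $r\ge3$. Take $\alpha_{(k,l)}=(-1)^{k-1}$ and $a=4$. Assumption 2 forces the $2s$ vertices of the two outer stripes to be leaders, and we take no others. An eigenvector of $L$ that vanishes on the first stripe vanishes on each following stripe in turn, so $(L,B)$ is controllable.

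Let $\Lambda_r$ be the Laplacian of the path on $r$ vertices. Its eigenvalues are $2-2\cos(q\pi/r)$ for $0\le q<r$, with eigenvectors $\varphi^{r}_q(k)=\cos\big(q\pi(k-\tfrac12)/r\big)$. Since
$$L_\alpha=I_r\otimes\Lambda_s-\Lambda_r\otimes I_s,$$
the vectors $\varphi^r_q\otimes\varphi^s_{q'}$ with $q/r=q'/s$ form a basis of $\ker L_\alpha$. Hence $\kappa=\gcd(r,s)$.

On the first stripe, these vectors restrict to nonzero multiples of distinct $\varphi^s_{q'}$. The edges of that stripe therefore satisfy Assumption 4. By Lemma 3, $\gcd(r,s)-1$ of them suffice, and no smaller set of links does. A $7\times7$ grid needs six links, while a $7\times8$ grid needs none.

A connected induced leader graph would need at least $2s+r-2$ leaders. For a path ($s=1$), this means all $r$ agents, whereas our strategy uses two leaders and no links.

For $r=s=3$, Li et al. (2025) use seven leaders and six links carrying 16-dimensional estimates. With the stripes labeled $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$, six leaders and the two scalar links $\{1,2\}$, $\{2,3\}$ give $\rho(\mathcal H)=1$. Without links, a wrong equilibrium is
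$$x=p\alpha+\epsilon\,[1,0,-1,0,0,0,-1,0,1]^T,\qquad z_j=-2x_{i_j},$$
for $0<\epsilon\le p-p_0$. This plant is controllable, observable from the leaders and strongly connected, yet $\rho(\mathcal H)=\infty$ for every $\mathcal H$ with at most one link.

**Example 2 (no links).** By the weighted matrix-tree theorem, $\kappa=1$ exactly when
$$\sum_{\mathcal T}\ \prod_{\{i,k\}\in\mathcal T}\alpha_i\alpha_k\ne0,$$
where $\mathcal T$ ranges over the spanning trees of $\mathcal G$. Under Assumptions 1–3, no links are therefore needed on a graph with an odd number of spanning trees, and in particular on a tree. The same holds for the checkerboard pattern on a bipartite graph, where $L_\alpha=-L$.

**Example 3 (connectivity is sometimes necessary).** Let $\mathcal G$ be complete with even $n\ge4$. Take $\mathbf 1^T\alpha=0$, $a=n$ and $m=n-1$. Assumptions 1–3 hold and $L_\alpha=-\alpha\alpha^T$, so $\kappa=m$. The $m-1$ independent links chosen in Lemma 3 contain no cycle, so they form a spanning tree of the leaders. Here Assumption 4 holds exactly when $\mathcal H$ is connected.

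## 6 Concluding remarks

For a connected undirected network satisfying Assumption 1, we have determined when pattern-preserving strategies can form a pattern from every initial state. When the network is stabilizable and can hold the pattern, the required communication is decided by the kernel of the signed Laplacian $L_\alpha$. Once $\kappa-1$ links remove its nonconstant vectors, further links do not improve the infimal cost ratio. Our cost bounds rely on exact measurements, and the best cost on a given communication graph under measurement noise is not determined here.
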